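# Sharp $L^r$ Exponents for Reinforcement Learning Trees: A Quadratic Curse of Dimensionality for Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reinforcement learning trees of Zhu, Zeng and Kosorok split each node on the variable with the largest local importance. The exponent in their error bound decays faster than exponentially in the number $s$ of strong variables. We determine how far it can be improved, for uniform covariates, Lipschitz regression functions, balanced one-dimensional cuts and sufficiently accurate importance measures. When the terminal nodes have volume of order $v$, the worst-case $L^r$ bias of a tree is of order $v^{1/D_r}$, where
$$D_r=\max_{t=0,\dots,s-1}\frac{s+t(2s-t-1)/4}{1+t/r},$$
up to a logarithmic factor at $s-1$ values of $r$. Thus $D_r=s$ exactly when $r\le 2s/(s-1)$, while $D_\infty=s(s+3)/4$. From this threshold on, the lower bound holds for every forest of such trees and every choice of terminal values. In the uniform norm it is attained by one fixed function that satisfies the signal assumptions of the original analysis. Even when the trees are grown from exact importances, independently of the sample, no stopping rule lets the averaged forest beat the uniform rate $n^{-4/(s^2+3s+8)}$. Up to logarithms, this rate is attained, whereas the minimax rate is $n^{-1/(s+2)}$.

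*Keywords and phrases:* Reinforcement learning trees, variable importance, lower bound, uniform convergence, effective dimension.

## 1. Introduction

A regression tree can exploit sparsity only if it spends its cuts on the variables that carry the signal. Even when it does so, it must still divide the cuts among these variables. A natural policy is to cut the variable that matters most in the current node. This paper calculates the worst-case cost of that policy. We first recall the relevant earlier work.

For simplified forests, Biau (2012) obtained rates governed by the number of strong variables. For CART, Chi et al. (2022) and Mazumder and Wang (2023) obtained polynomial rates under a sufficient impurity decrease condition, which excludes pure interactions. Reinforcement learning trees (RLT) were designed to handle such interactions (Zhu, Zeng and Kosorok, 2012, 2015). At every node, an embedded model estimates the total importance of each variable, and the most important variable is split.

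We refer to the 2012 report as ZZK and use its numbering. Its Lemma 7.1 bounds the largest importance left in any terminal node by $O_p(n^{-C})$, and its Theorem 4.8 deduces an error bound. With $s$ strong variables, the proof gives an exponent $C$ of at most $2s^{-(s+1)}$. Section 6.3 of ZZK leaves a tight bound as an open problem.

Since Lemma 7.1 concerns the worst terminal node, it belongs to the study of uniform convergence. Cattaneo, Klusowski and Tian (2022) showed that CART can fail to have any polynomial uniform rate. The cause there is the variance created by very unbalanced cuts, and random forests repair it in their model. Xu, Cai and Tan (2026) proved nearly minimax pointwise rates for CART with a suitable stopping rule, under sufficient impurity decrease and further structural conditions. Wager and Athey (2018) control pointwise bias by requiring every variable to be split with probability bounded away from zero. RLT imposes no such requirement.

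The closest work on the splitting rule itself concerns Boolean functions. Blanc, Lange and Tan (2020) gave upper and lower bounds on the size of trees that query the most influential variable, and Soltani Moakhar et al. (2026) gave size guarantees on product spaces. The idea of distracting a greedy tree with influential but unhelpful variables appears in the lower bounds of Blanc, Lange and Tan. In approximation theory, Cohen et al. (2012) used oscillating functions to defeat greedy bisection. These results do not give the convergence exponents of RLT.

We find these exponents in every $L^r$ norm, for Lipschitz functions of uniform covariates and sufficiently accurate importances. For trees with balanced cuts and node size $n^\gamma$, the best possible exponent in Lemma 7.1 of ZZK is
$$C=\frac{8(1-\gamma)}{s(s+3)}.$$
This is polynomial in $1/s$. It is nevertheless smaller, by the factor $(s+3)/4$, than the exponent obtained by simply halving the strong variables in turn. The loss appears as soon as $r>2s/(s-1)$, and the formula for the exponent changes at $s-1$ explicit values of $r$. It occurs with exact importances, with balanced cuts and without any split on a noise variable, and averaging the trees does not remove it.

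Section 2 gives the model. Section 3 defines the trees and constructs the unfavorable functions. Section 4 states the results, Section 5 discusses them, and Section 6 contains the proofs.

## 2. Statistical model

We observe $n$ independent pairs with $Y_i=f(X_i)+\xi_i$, where $X_i$ is uniform on $[0,1]^p$. The errors are identically distributed and independent of the covariates. They have mean zero, variance $\sigma^2>0$ and a moment generating function that is finite near zero.

The integers $2\le s\le p$ are fixed; our $s$ is the $p_1$ of ZZK. The class $\mathcal F$ consists of all $f$ with $|f|\le s$ and
$$|f(x)-f(y)|\le\sum_{j=1}^s|x_j-y_j|.$$
The first $s$ variables are called strong, and the others are noise variables. We write $\|\cdot\|_r$ for the $L^r$ norm on the cube and $\|\cdot\|_\infty$ for the supremum norm. The minimax rate over $\mathcal F$ is $n^{-1/(s+2)}$ for $r<\infty$, and $(\log n/n)^{1/(s+2)}$ for $r=\infty$ (Stone, 1982).

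For a box $A$, let $|A|$ be its volume, $\ell_j(A)$ the length of its $j$th side, and $n_A$ the number of observations in it. Let $f_A$ be the mean of $f$ on $A$, and let $\|\cdot\|_{u,A}$ be the $L^u$ norm under the uniform distribution on $A$. The $j$th unit vector is $e_j$.

## 3. Importance-greedy trees

### 3.1. Variable importance

It costs nothing to allow a general power in the definition of importance, and doing so shows where the loss comes from.

**Definition 3.1.** *Fix $1\le u<\infty$. Let $X$ be uniform on $A$, and obtain $X^{[j]}$ by independently redrawing its $j$th coordinate within $A$. Set*
$$S_j(f,A)=\big\{E|f(X)-f(X^{[j]})|^u\big\}^{1/u}.$$

RLT is the case $u=2$, for which the importance in Definition 3.1 of ZZK is $VI_A(j)=S_j(f,A)^2/\sigma^2$.

The map $g\mapsto S_j(g,A)$ is a seminorm. It vanishes on functions that do not depend on $x_j$, and $S_j(g,A)\le2\|g\|_{u,A}$. If $g$ has slope at least $b>0$ in $x_j$, then $S_j(g,A)\ge b\,\ell_j(A)/3$. For $f\in\mathcal F$,
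$$S_j(f,A)\le\ell_j(A),\qquad \|f-f_A\|_{u,A}\le\sum_{j=1}^sS_j(f,A).\tag{3.1}$$
For the second inequality, Jensen's inequality bounds the left side by the $L^u$ norm of $f(X)-f(X')$, where $X'$ is an independent copy of $X$. Now replace one coordinate at a time and use the triangle inequality. Versions of both bounds are used in ZZK.

### 3.2. Trees and forests

Fix $0<\kappa\le1$, $0<q\le1/2$ and $\Lambda\ge1/q$. All trees are finite and cut one coordinate at a time.

**Definition 3.2.** *A tree is $\tau$-greedy for $f$ if, at every internal node $B$, each daughter has volume at least $q|B|$ and the splitting variable $\hat\jmath$ satisfies*
$$S_{\hat\jmath}(f,B)\ge\kappa\max_jS_j(f,B)-\tau.\tag{3.2}$$
*We write $\mathcal T(f,v)$ for the set of $v^{2/s}$-greedy trees whose terminal nodes all have volume in $[v,\Lambda v]$.*

The cut points are otherwise arbitrary. The parameters $\kappa$ and $\tau$ allow for errors in the embedded model. Muting noise variables does not affect (3.2), since their importance is zero.

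The population fit $f_T$ of a tree $T$ equals $f_A$ on each terminal node $A$. Given finitely many trees, a *forest predictor* is any function $F$ such that $F(x)=F(y)$ whenever $x$ and $y$ share a terminal node in every tree. This includes averages, weighted averages and medians of trees, with arbitrary terminal values.

### 3.3. A first example

A quadratic effective dimension already arises for simple convex functions. Let $m=\lceil s/2\rceil$ and $t=s-m$. For an integer $k\ge1$, put $\alpha=\kappa2^{-k-s-4}$ and
$$f(x)=\tfrac12(x_1+\dots+x_m)+\alpha\,(x_1-x_{m+1}-\dots-x_s)_+^k .$$
Consider $0$-greedy trees with terminal volumes at least $v$. Define $\epsilon$ by $\epsilon^{k+t/u}=v^{1/m}$, and follow the point $z=\epsilon e_1$.

Suppose that a node $B\ni z$ has been cut only on the first $m$ variables. The longest of these sides has length $L\ge v^{1/m}$, and $\max_jS_j(f,B)\ge L/6$. On $B$, the second term of $f$ is at most $\alpha(\epsilon+L)^k$, and it is nonzero with probability at most $(\epsilon+L)^t$. Hence, for $l>m$,
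$$S_l(f,B)\le2\alpha(\epsilon+L)^{k+t/u}\le\kappa L/8.$$
The next cut is therefore again on one of the first $m$ variables.

It follows that no tree separates $z$ from $z+e_s$, although $f$ differs by $\alpha\epsilon^k$ at these points. Every forest predictor has uniform error at least
$$\tfrac{\alpha}{2}\,v^{1/d},\qquad d=m\Big(1+\frac{t}{uk}\Big)\ge\frac{s^2}{4uk}.$$
Since $f$ is $k-1$ times continuously differentiable, no fixed order of smoothness prevents quadratic growth in $s$.

### 3.4. The worst-case construction

In that example, half of the variables hide a feature and the other half distract the tree. In the worst case, a variable plays both roles in succession.

Fix an integer $1\le t\le s-1$ and $0<\epsilon\le1/8$. For $j\le s$, put
$$b_j=\begin{cases}1,&j\le s-t,\\ \epsilon,&j>s-t,\end{cases}\qquad h_j=\epsilon\prod_{j<i\le s}b_i^{1/u}=\epsilon^{1+\min(t,s-j)/u}.$$
Thus $h_1\le\dots\le h_s=\epsilon$. Let $\omega(y)$ be the distance from $y$ to the nearest integer, and let $\phi(y)=\min\{1,(3-y)_+\}$. With $a=\kappa3^{-s}/512$, define
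$$g_j(x)=h_j\,\omega(x_j/h_j)\prod_{i\le j}\phi(x_i/b_i),\qquad G=\sum_{j=1}^sa^jg_j.\tag{3.3}$$
Each $g_j$ has Lipschitz constant at most $3/2$ in every coordinate. So $G$ has constant at most $3a$, and $G\in\mathcal F$.

Near the set $W=\{x:x_j\le b_j\text{ for all }j\le s\}$, the tree must resolve the oscillation in $x_1$ before it can cut $x_2$, then resolve the oscillation in $x_2$ before it can cut $x_3$, and so on. A later oscillation may have a much larger amplitude, but it occupies a correspondingly smaller part of the current node. The volume runs out before the last one is resolved.

## 4. Theoretical results

For $\theta\ge0$ and $0<r\le\infty$, define
$$N(\theta)=s+\frac1u\sum_{i=0}^{s-1}\min(i,\theta),\qquad D_r=\max_{t=0,\dots,s-1}\frac{N(t)}{1+t/r}.$$
For these integers $t$ we have $N(t)=s+t(2s-t-1)/(2u)$. On $[t-1,t]$, the function $N$ is affine, with intercept $s+t(t-1)/(2u)$ and slope $(s-t)/u$. The $t$th ratio therefore exceeds the preceding one exactly when $r$ exceeds
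$$r_t=\frac{2us+t(t-1)}{2(s-t)},\qquad t=1,\dots,s-1.$$
These thresholds increase with $t$. With $r_0=0$ and $r_s=\infty$, the maximum is attained at $t$ for $r_t\le r\le r_{t+1}$. In particular,
$$D_r=s\iff r\le r_1=\frac{us}{s-1},\qquad D_\infty=s+\frac{s(s-1)}{2u}.$$

**Table 1.** *Effective dimensions of RLT ($u=2$), rounded.*

| $s$ | $r_1$ | $D_2$ | $D_4$ | $D_{10}$ | $D_\infty$ |
|---|---|---|---|---|---|
| 2 | 4 | 2 | 2 | 2.27 | 2.5 |
| 5 | 2.5 | 5 | 5.67 | 7.31 | 10 |
| 10 | 2.22 | 10 | 12.57 | 18.44 | 32.5 |
| 20 | 2.11 | 20 | 27.8 | 46.25 | 115 |

Let $L_r(v)=\{\log(1/v)\}^{1/r}$ if $r\in\{r_1,\dots,r_{s-1}\}$, and $L_r(v)=1$ otherwise. Positive constants $c$ and $C$ may depend on $s,u,r,\kappa,q$ and $\Lambda$. In statements involving data, they may also depend on $p$, $\gamma$ and the error distribution. They never depend on $f$ or on the number of trees. Throughout, $v$ is sufficiently small and $n$ is sufficiently large.

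**Theorem 4.1.** *Let $1\le r\le\infty$.*

*a. For every $f\in\mathcal F$ and $T\in\mathcal T(f,v)$,*
$$\|f-f_T\|_r\le C\,L_r(v)\,v^{1/D_r}.$$

*b. If $r\ge r_1$, there is an $f\in\mathcal F$, depending on $v$ and $r$, such that*
$$\|f-F\|_r\ge c\,v^{1/D_r}$$
*for every forest predictor $F$ built from trees that are $v^{2/s}$-greedy for $f$ and have terminal volumes at least $v$. If $r<r_1$, the same holds for predictors built from a single tree.*

ZZK consider a fixed function and impose two signal conditions on it. Their Assumption 4.1 requires $f$ to be Lipschitz with $\partial f/\partial x_j\ne0$ almost everywhere for each strong $j$. Their Assumption 4.3 requires $VI_A(j)\ge\psi_1(\delta)\psi_2(\ell_j(A))$ for positive monotone $\psi_1$ and $\psi_2$, where $\delta$ is the shortest of the other strong sides. Neither condition improves the uniform exponent, even when $\psi_1$ and $\psi_2$ are powers.

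**Theorem 4.2.** *There is a function $f^*\in\mathcal F$, depending only on $s,u$ and $\kappa$, with the following properties.*

*a. For each $j\le s$, $\partial f^*/\partial x_j\ne0$ almost everywhere, and $S_j(f^*,A)\ge c\,\delta^{5s+1}\ell_j(A)^3$ for every box $A$.*

*b. For all small $v$, every forest predictor built from trees in $\mathcal T(f^*,v)$ satisfies $\|f^*-F\|_\infty\ge c\,v^{1/D_\infty}$.*

*c. For all small $v$, every tree in $\mathcal T(f^*,v)$ has a terminal node $A$ with $S_s(f^*,A)\ge c\,v^{1/D_\infty}$.*

We now turn to fitted forests. Each tree predicts the mean response in its terminal node, or zero if the node is empty, and $\hat f$ is the average of $M$ trees. The function $f\in\mathcal F$ may depend on $n$.

**Assumption 4.3.** *For some fixed $0<\gamma<1$, a node $A$ is split exactly when $n_A\ge n^\gamma$. With probability tending to one, all the trees are $\tau_n$-greedy for $f$, where $\tau_n=o(n^{-2(1-\gamma)/s})$.*

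**Remark 4.4.** The proof of Lemma 7.1 in ZZK works on the event that each selected variable has at least half of the largest importance. That is (3.2) with $u=2$, $\kappa=2^{-1/2}$ and $\tau=0$.

The assumption can also be verified directly. Let the embedded model $\tilde f$ be the histogram with $\lceil n^{1/(p+2)}\rceil$ equal bins per axis, and make a balanced cut on a variable maximizing $S_j(\tilde f,B)$. The tree is then $4\|\tilde f-f\|_\infty$-greedy. By Lemma 6.3, $\|\tilde f-f\|_\infty=O_p(n^{-1/(p+2)}\sqrt{\log n})$ uniformly over $\mathcal F$. So this data-driven procedure satisfies Assumption 4.3 whenever $\gamma>1-s/(2p+4)$.

**Theorem 4.5.** *Let $1\le r\le\infty$. Under Assumption 4.3, each of the following bounds holds with probability tending to one. The maxima are over terminal nodes and variables.*

*a. For $f\in\mathcal F$,*
$$\|\hat f-f\|_r\le C\Big\{L_r(1/n)\,n^{-(1-\gamma)/D_r}+\sqrt{n^{-\gamma}\log n}\Big\},\qquad \max_{A,j}S_j(f,A)\le Cn^{-(1-\gamma)/D_\infty}.$$

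*b. For $r\ge r_1$ and a suitable sequence $f=f_n\in\mathcal F$, we have $\|\hat f-f_n\|_r\ge c\,n^{-(1-\gamma)/D_r}$.*

*c. For $f=f^*$, both $\|\hat f-f^*\|_\infty$ and $\max_{A,j}S_j(f^*,A)$ are at least $c\,n^{-(1-\gamma)/D_\infty}$.*

With $u=2$, parts a and c give the exponent $8(1-\gamma)/\{s(s+3)\}$ announced for Lemma 7.1 of ZZK. It does not depend on $q$. (The depth count in the proof of that lemma should have $1-\gamma$ in place of $\gamma$, which accounts for the different dependence on $\gamma$.)

Our last result considers the idealized method in which the importances are known and the whole sample is kept for the terminal means.

**Theorem 4.6.** *Suppose that the trees are $0$-greedy for $f$ and independent of the sample.*

*a. For $f=f^*$, whatever the stopping rule,*
$$\sup_xE\big[\{\hat f(x)-f^*(x)\}^2\big]\ge c\,n^{-2/(2+D_\infty)}.$$

*b. Let $\max(2,r_1)\le r\le\infty$. For every $v\in(0,1]$ there is an $f\in\mathcal F$ such that, if all terminal volumes lie in $[v,\Lambda v]$, then $E\|\hat f-f\|_r^2\ge c\,n^{-2/(2+D_r)}$.*

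*c. Let $1\le r\le\infty$ and $v=n^{-D_r/(2+D_r)}$. If $f\in\mathcal F$ and all terminal volumes lie in $[v,\Lambda v]$, then $E\|\hat f-f\|_r^2\le C(\log n)^2n^{-2/(2+D_r)}$.*

For example, with ten strong variables the best uniform rate of idealized RLT is $n^{-1/34.5}$, against the minimax rate $n^{-1/12}$, both up to logarithms.

## 5. Discussion

By (3.1), the largest importance always captures a fixed share of the variation in a node. This is why RLT needs no analogue of the sufficient impurity decrease condition. The share is an average over the node, however. A large error on a small set can remain invisible while the tree makes many cuts elsewhere.

### 5.1. Choosing the importance measure

The exponent is optimal in $L^r$ exactly when $u\ge r(s-1)/s$. Thus the power used for splitting can be only slightly smaller than the power used for evaluation, and no finite power is optimal in the uniform norm.

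The limiting choice does restore the optimal bias. Let $S_j$ be the supremum of $|f(x)-f(y)|$ over pairs in the node that differ only in coordinate $j$. Consider a $0$-greedy tree with terminal volumes at most $\Lambda v$. If $f$ oscillates by $\Delta>0$ on a terminal node, then $\max_jS_j\ge\Delta/s$ at all its ancestors. Every cut on the path is then made on a strong side of length at least $\kappa\Delta/s$. Hence $(q\kappa\Delta/s)^s\le\Lambda v$, and $\Delta\le Cv^{1/s}$. Greedy bisection of rectangles for uniform approximation was studied in two dimensions by Mirebeau (2010, Section 9.4).

### 5.2. Future research

Our results concern exponents for fixed $s$ and $p$, and the constants deteriorate quickly with $s$. We have not decided whether the logarithm at $r_1,\dots,r_{s-1}$ is necessary. The lower bounds require (3.2), so they do not cover random selection of candidate variables, linear combination splits, or embedded models too inaccurate to satisfy Assumption 4.3. It would be useful to know how much random exploration is needed to recover the optimal uniform exponent.

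## 6. Appendix

Three auxiliary lemmas are stated and proved at the end of this section. We record three facts about the construction in Section 3.4:
$$\prod_{j=1}^sh_j=\epsilon^{N(t)},\qquad \epsilon^{2N(t)/s}\le\epsilon h_1,\qquad h_1\ge\epsilon^s.\tag{6.1}$$
The second holds because $2s-t-1\ge s$ gives $2N(t)/s\ge2+t/u$.

We also use the following property of $\omega$, which holds because its values over a period are uniformly distributed on $[0,1/2]$:

**(P)** For any constant $y_0$, we have $|\omega-y_0|\ge1/8$ on at least half of every interval of length one.

### Proof of Theorem 4.1

**Step 1: Upper bound.** Let $\mu(\epsilon)$ be the volume of $\{|f-f_T|>4s\epsilon\}$. It vanishes for $\epsilon\ge1/4$. If $\mu(\epsilon)=\epsilon^\theta>0$, Lemma 6.1 gives $\epsilon^{N(\theta)}\le Cv$.

Since $N(\theta)\le D_\infty$, it follows that $\mu(\epsilon)=0$ for $\epsilon>(Cv)^{1/D_\infty}$. As $f-f_T$ is continuous on each terminal node, this proves the case $r=\infty$.

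For $0<\rho<\infty$, we have $N(\theta)\le D_\rho(1+\theta/\rho)$ for all $\theta\ge0$. Indeed, this holds at $0,\dots,s-1$, the function $N$ is affine between these integers, and it is constant afterwards. Therefore
$$\epsilon^\rho\mu(\epsilon)=\epsilon^{\rho+\theta}\le(Cv)^{\rho/D_\rho}.\tag{6.2}$$
For finite $r$, we use
$$\|f-f_T\|_r^r=r(4s)^r\int_0^1\epsilon^{r-1}\mu(\epsilon)\,d\epsilon .$$
Apply $\mu\le1$ below $v^{1/D_r}$, and (6.2) with $\rho=r$ above it. The integral is at most $Cv^{r/D_r}\log(1/v)$.

If $r$ is not a threshold, the usual interpolation argument removes the logarithm. One integer $t$ attains the maximum defining $D_\rho$ for all $\rho\in[r-\eta,r+\eta]$, for some small $\eta>0$. With $y=v^{1/N(t)}$, inequality (6.2) becomes $\mu(\epsilon)\le Cy^t(y/\epsilon)^\rho$. Take $\rho=r-\eta$ for $\epsilon<y$ and $\rho=r+\eta$ for $\epsilon\ge y$. The integral is then at most $Cy^{r+t}=Cv^{r/D_r}$.

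**Step 2: The order of the cuts for $G$.** Let $r\ge r_1$. Choose $t\ge1$ attaining $D_r$, put $\epsilon=(v/2)^{1/N(t)}$, and take $f=G$.

For $j\le s$, say that a box $B$ is *in stage $j$* if it meets $W$ and
$$\ell_i(B)\le h_i\ \ (i<j),\qquad \ell_j(B)>h_j,\qquad \ell_i(B)=1\ \ (j<i\le p).$$
For such a box, Lemma 6.2 gives a number $H\ge a^sh_1$ with $S_j(G,B)\ge H/64$ and $S_l(G,B)\le\kappa H/256$ for all $l>j$. By (6.1), the tolerance is $v^{2/s}\le2\epsilon h_1$. For small $v$, condition (3.2) thus forces a node in stage $j$ to be split on one of the variables $1,\dots,j$.

A daughter that meets $W$ is then in stage $j$, or in stage $j+1$, or has $\ell_i\le h_i$ for every $i\le s$. The last property passes to all descendants, and the root is in stage 1. By induction, every node $B$ that meets $W$ satisfies
$$\ell_s(B)<1\quad\Longrightarrow\quad\ell_j(B)\le h_j\ \text{ for all }j<s.\tag{6.3}$$

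**Step 3: Lower bound.** Let $x\in W$ have $x_s=0$, and let $A$ be its terminal node in any of the trees. Either $\ell_s(A)=1$, or (6.3) and (6.1) give
$$\ell_s(A)\ge \frac{v}{\prod_{j<s}h_j}=2\epsilon.$$
In both cases $A$ contains the segment $\{x+ye_s:0\le y\le\epsilon\}$. Hence $F$ is constant on this segment.

On the same segment, $G$ is a constant plus $a^s\epsilon\,\omega(y/\epsilon)$. By (P), $|G-F|\ge a^s\epsilon/8$ on at least half of it. These segments partition $W$, and $|W|=\epsilon^t$. Consequently,
$$\|G-F\|_r\ge\frac{a^s}{16}\,\epsilon^{1+t/r}\ge c\,v^{1/D_r}.$$

For $r<r_1$, take $f=x_1+\dots+x_s$. Every terminal node $A$ has a strong side of length at least $v^{1/s}$. So $f$ is at distance at least $v^{1/s}/4$ from every constant in the norm $\|\cdot\|_{1,A}$. Averaging over the terminal nodes finishes the proof. ∎

### Proof of Theorem 4.2

**Step 1: Construction.** For $k\ge3$, put $\epsilon_k=2^{-k}$. Let $R_k=\sum_{j=2}^sa^jg_j$, with the functions (3.3) for $t=s-1$ and $\epsilon=\epsilon_k$. Write $h_{1,k}$ for the corresponding $h_1$. Since $b_1=1$, the function $R_k$ does not depend on $x_1$. The definition and the bound (6.9) at the root give
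$$0\le R_k\le a^2\epsilon_k,\qquad \|R_k\|_u\le3^sa^2h_{1,k}\le\kappa h_{1,k}/512.\tag{6.4}$$

Let $\chi_k$ be the trapezoidal function that vanishes outside $(4\epsilon_k,8\epsilon_k)$ and equals one on $[5\epsilon_k,7\epsilon_k]$. These open intervals are disjoint. With $\lambda=\kappa7^{-s-1}/(512s)$, define
$$f^*(x)=\frac{x_1}2+\sum_{k\ge3}\chi_k(x_1)R_k(x)+\Psi(x),\qquad \Psi(x)=\lambda x_1^{s+1}\sum_{j=2}^sx_j^3.$$
By (6.4), $f^*$ is continuous and its slope in $x_1$ lies in $[1/4,1]$. Its other slopes are at most $3a+3\lambda\le1$ in absolute value. Since it vanishes at $x_1=0$, we obtain $0\le f^*\le x_1$ and $f^*\in\mathcal F$.

**Step 2: The signal conditions.** Write $\ell_j=\ell_j(A)$. For $j=1$, the slope bound gives $S_1(f^*,A)\ge\ell_1/12$, and both claims follow.

Let $2\le j\le s$, and fix the other coordinates with $x_1>0$. At most one $\chi_k(x_1)$ is nonzero, and then $\epsilon_k\ge x_1/8$. As a function of $x_j$, $R_k$ is piecewise polynomial of degree at most two. Its knots lie among $2\epsilon_k$, $3\epsilon_k$ and the multiples of $h_j/2$, where $h_j\ge\epsilon_k^s$. So $f^*$ has at most $Cx_1^{-s}$ pieces, each a cubic with leading coefficient $\lambda x_1^{s+1}$. In particular, $\partial f^*/\partial x_j\ne0$ almost everywhere.

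On at least half of $A$ we have $x_1\ge\ell_1/2$. For such $x_1$, one piece meets the $j$th side of $A$ in an interval $I$ with $|I|\ge c\ell_1^s\ell_j$. A monic cubic has mean absolute value at least $c|I|^3$ on $I$, by rescaling and the equivalence of norms on cubics. Conditioning on the redrawn coordinate, we get
$$S_j(f^*,A)\ge E|f^*(X)-f^*(X^{[j]})|\ge c\,\ell_1^{s+1}\frac{(\ell_1^s\ell_j)^4}{\ell_j}=c\,\ell_1^{5s+1}\ell_j^3.$$
Since $\ell_1\ge\delta$, this proves part a.

**Step 3: The order of the cuts for $f^*$.** Fix a large $k$. Write $\epsilon=\epsilon_k$, and use $G$, $h_j$ and the stages for $t=s-1$ and this $\epsilon$. Put $z=6\epsilon e_1$ and $z'=z+(\epsilon/2)e_s$. Then $z\in W$ and
$$f^*(z')-f^*(z)\ge a^s\epsilon/2.\tag{6.5}$$
Consider a tree that is $\tau$-greedy for $f^*$, with $\tau\le C\epsilon h_1$. We claim that a node $B\ni z$ in stage $j$ can be split only on one of the variables $1,\dots,j$.

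First let $j=1$, so that $B=J\times[0,1]^{p-1}$ with $6\epsilon\in J$ and $\ell=|J|>h_1$. If $x_1\in J$ and $\chi_{k'}(x_1)\ne0$, then $h_{1,k'}\le\ell$. This is immediate for $k'=k$. For $k'\ne k$ we have $\ell\ge|x_1-6\epsilon|\ge2\epsilon$, and hence
$$h_{1,k'}\le\epsilon_{k'}\le x_1/4\le(6\epsilon+\ell)/4\le\ell.$$
Also $x_1^{s+1}\le7^{s+1}\max(\epsilon,\ell)^{s+1}\le7^{s+1}\ell$ on $J$, so $\Psi\le\kappa\ell/512$ on $B$. Together with (6.4), this gives $\|f^*-x_1/2\|_{u,B}\le\kappa\ell/256$. Thus $S_l(f^*,B)\le\kappa\ell/128$ for $l>1$, whereas $S_1(f^*,B)\ge\ell/12$. Since $\tau\le C\epsilon\ell$, the claim follows for $j=1$.

Next, on any box $B\ni z$ with $\ell_1(B)\le h_1$, we have $5\epsilon\le x_1\le7\epsilon$. There $f^*-G-\Psi$ depends only on $x_1$, and $\Psi\le C\epsilon^{s+1}\le C\epsilon h_1$. Therefore
$$|S_l(f^*,B)-S_l(G,B)|\le C\epsilon h_1\qquad(l\ge2).\tag{6.6}$$
Lemma 6.2 now gives the claim for $j\ge2$. The induction used for (6.3) applies again. Every node containing $z$ is in some stage or has $\ell_i\le h_i$ for all $i\le s$, and it satisfies (6.3).

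**Step 4: The uniform error.** Given $v$, take the smallest $k$ with $2\epsilon_k^{D_\infty}\le v$. Then $v\le C\epsilon^{D_\infty}$, and (6.1) gives $v^{2/s}\le C\epsilon h_1$. So Step 3 applies to every tree in $\mathcal T(f^*,v)$.

By (6.3) and (6.1), the terminal node $A\ni z$ has $\ell_s(A)\ge2\epsilon$. It therefore contains $z'$. Hence $F(z)=F(z')$, and (6.5) proves part b.

**Step 5: The remaining importance.** Every node $B$ on the path to $A$ has $\ell_s(B)>h_s$, so it is in some stage. In particular, its noise sides have length one. Put
$$\beta(B)=\prod_{i=2}^s\min\{1,\epsilon/\ell_i(B)\}.$$
This is the probability within $B$ that coordinates $2,\dots,s$ are all at most $\epsilon$. Conditioning on the redrawn coordinate and using (P) gives
$$S_s(G,B)=a^sS_s(g_s,B)\ge\frac{a^s\epsilon}{8}\{\beta(B)/2\}^{1/u}.$$
Since $\epsilon\beta(B)^{1/u}\ge h_1$, inequality (6.6) yields
$$S_s(f^*,B)\ge c\,\epsilon\,\beta(B)^{1/u}\qquad\text{whenever }\ell_1(B)\le h_1.\tag{6.7}$$

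We next show that $\ell_j(A)\ge ch_j$ for each $j<s$. We may assume $\ell_j(A)<qh_j$. The last node $B$ on the path that is split on $j$ then has $\ell_j(B)<h_j$, so it is in a stage later than $j$. Thus $\ell_i(B)\le h_i\le\epsilon$ for $i\le j$, and $\beta(B)\ge\epsilon^{s-j}$. By (3.1), (3.2) and (6.7),
$$\ell_j(A)\ge q\ell_j(B)\ge qS_j(f^*,B)\ge q(\kappa ch_j-C\epsilon h_1)\ge c'h_j.$$

It follows that $\ell_s(A)\le C\Lambda v/\prod_{j<s}h_j\le C'\epsilon<1$. By (6.3), $\ell_j(A)\le h_j$ for all $j<s$, and so $\beta(A)\ge c$. Applying (6.7) to $A$ proves part c. ∎

### Proof of Theorem 4.5

On the event of Lemma 6.3, every box with $n_A\ge n^\gamma$ has volume at least $n^{\gamma-1}/2$. Every box with $n_A<n^\gamma$ has volume at most $2n^{\gamma-1}$. Hence, with probability tending to one, all trees belong to $\mathcal T(f,v)$ with $v=qn^{\gamma-1}/2$ and $\Lambda=4/q$.

On the same event, each fitted tree is uniformly within $C\sqrt{n^{-\gamma}\log n}$ of its population fit. Part a follows from Theorem 4.1a, the triangle inequality, and the bound $S_j(f,A)\le2\|f-f_T\|_\infty$ for terminal nodes. Since $\hat f$ is a forest predictor, parts b and c follow from Theorems 4.1b and 4.2. ∎

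### Proof of Theorem 4.6

We condition on the trees. All bounds below are uniform in them.

**Step 1: A variance bound.** Fix $x$, and let $A_T$ be its terminal node in tree $T$. The prediction of this tree has mean $f_{A_T}P(n_{A_T}>0)$. Suppose that $A_T$ lies in a box $Q$ for every $T$ in a subcollection $\mathcal M$, and put
$$\pi=\frac1M\sum_{T\in\mathcal M}P(n_{A_T}>0).$$
We have $\hat f(x)=\sum_iw_iY_i$, with nonnegative weights that depend only on the covariates. By the Cauchy–Schwarz inequality,
$$\pi\le E\sum_{X_i\in Q}w_i\le\Big(n|Q|\;E\sum_iw_i^2\Big)^{1/2}.$$
Therefore
$$E\big[\{\hat f(x)-f(x)\}^2\big]\ge\sigma^2E\sum_iw_i^2\ge\frac{\sigma^2\pi^2}{n|Q|}.\tag{6.8}$$

**Step 2: Part a.** Choose $\epsilon=\epsilon_k$ within a factor two of $n^{-1/(2+D_\infty)}$, and take $z,z'$ as in (6.5). Let $\mathcal M$ consist of the trees that separate these points.

In such a tree, their last common node $B$ is cut on variable $s$, at a value of at most $\epsilon/2$. So $\ell_s(B)\le\epsilon/(2q)$. Step 3 of the proof of Theorem 4.2 used no stopping rule, so (6.3) applies to the daughter containing $z$. It gives $\ell_j(B)\le h_j$ for $j<s$. Hence
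$$B\subset Q=\{x:|x_j-z_j|\le h_j\text{ for }j<s,\ \ x_s\le\epsilon/(2q)\},\qquad |Q|\le C\epsilon^{D_\infty}.$$

Define $\pi$ at the point $z'$. The other trees predict the same value at $z$ and $z'$, and $0\le f^*\le7\epsilon$ on $Q$. Thus $E\hat f(z')-E\hat f(z)\le7\epsilon\pi$.

If $\pi\le a^s/28$, then (6.5) shows that the absolute bias at one of the two points is at least $a^s\epsilon/8$. Otherwise, (6.8) shows that the risk at $z'$ is at least $c/(n\epsilon^{D_\infty})\ge c'\epsilon^2$. In both cases the two risks sum to at least $c\epsilon^2$. The points do not depend on the trees, so averaging over the trees proves part a.

**Step 3: Part b.** Put $v_0=n^{-D_r/(2+D_r)}$. If $v\ge v_0$, apply Theorem 4.1b with $v_0$.

If $v<v_0$, take $f=x_1+\dots+x_s$. Here $S_j$ is a fixed multiple of $\ell_j$ for strong $j$, and no noise variable is split. By induction, every node satisfies $\min_{j\le s}\ell_j\ge q\kappa\max_{j\le s}\ell_j$. All strong sides of terminal nodes are therefore at most $Cv_0^{1/s}$.

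At any $x$, we may thus apply Step 1 to all the trees, with $|Q|\le Cv_0$. If $\pi\ge1/2$, the risk at $x$ is at least $c/(nv_0)=cn^{-2/(2+D_r)}$. If $\pi<1/2$, then $E\hat f(x)\le\{f(x)+Cv_0^{1/s}\}/2$, so the absolute bias is at least $1/8$ whenever $x_1\ge1/2$. Integrate over these $x$ and use $\|\cdot\|_r\ge\|\cdot\|_2$.

**Step 4: Part c.** On the event of Lemma 6.3, Theorem 4.1a gives
$$\|\hat f-f\|_r\le C\Big\{L_r(v)v^{1/D_r}+\sqrt{\log n/(nv)}\Big\}\le C(\log n)\,n^{-1/(2+D_r)}.$$
We always have $\|\hat f-f\|_\infty\le2s+\max_i|\xi_i|$, and this bound has fourth moment $O(n)$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(n^{-3/2})$ to the expected square. ∎

### Auxiliary lemmas

The first lemma drives the upper bound. Like Lemma 7.1 of ZZK, it examines the last cut on each variable.

**Lemma 6.1.** *Let $f\in\mathcal F$, $T\in\mathcal T(f,v)$ and $0<\epsilon<1$. If $\Omega=\{|f-f_T|>4s\epsilon\}$ has volume $\epsilon^\theta>0$, then $\epsilon^{N(\theta)}\le Cv$.*

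*Proof.* Starting at the root, always move to a daughter in which $\Omega$ has the larger relative volume. This gives a path to a terminal node $A$ along which $|\Omega\cap B|\ge\epsilon^\theta|B|$ at every node $B$. We bound the variation of $f$ on $B$ from below in two ways.

First, on $B$ the function $f_T-f_B$ is a conditional expectation of $f-f_B$. Hence
$$2\|f-f_B\|_{u,B}\ge\|f-f_T\|_{u,B}\ge4s\,\epsilon^{1+\theta/u}.$$

Second, $A$ meets $\Omega$, so it contains two points at which $f$ differs by more than $4s\epsilon$. One of them, say $x$, has $|f(x)-f_B|>2s\epsilon$. Then $|f-f_B|>s\epsilon$ at every point of $B$ that is within $\epsilon$ of $x$ in each strong coordinate. Let $\nu(B)$ be the number of strong sides of $B$ longer than $\epsilon$. These points fill a fraction at least $\epsilon^{\nu(B)}$ of $B$, so $\|f-f_B\|_{u,B}\ge s\,\epsilon^{1+\nu(B)/u}$.

Combining the two bounds with (3.1), we obtain
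$$\max_jS_j(f,B)\ge\epsilon^{1+\min\{\theta,\nu(B)\}/u}.$$

Put $\theta'=\min(\theta,s)$. Since $\min(i,\theta)\ge i\theta'/s$ for $0\le i\le s-1$,
$$N(\theta)\ge s+\frac{(s-1)\theta'}{2u}\ge\frac s2\Big(1+\frac{\theta'}u\Big).$$
If $v^{2/s}>(\kappa/2)\epsilon^{1+\theta'/u}$, this already proves the lemma.

Otherwise, (3.2) shows that at every internal node $B$ of the path,
$$\ell_{\hat\jmath}(B)\ge S_{\hat\jmath}(f,B)\ge\frac\kappa2\,\epsilon^{1+\min\{\theta,\nu(B)\}/u}.$$
In particular, only strong variables are split on the path.

List the variables with $\ell_j(A)<q\epsilon$ as $j_1,\dots,j_m$, in the order of their last cuts. At the node $B$ where $j_i$ is cut for the last time, $\ell_{j_i}(B)\le\ell_{j_i}(A)/q<\epsilon$. The sides $j_1,\dots,j_{i-1}$ already have their final lengths there. So $\nu(B)\le s-i$, and
$$\ell_{j_i}(A)\ge\frac{q\kappa}2\,\epsilon^{1+\min(\theta,s-i)/u}.$$
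List the remaining strong variables as $j_{m+1},\dots,j_s$. They satisfy the same inequality, because their sides are at least $q\epsilon$. Multiplying over $i$ gives $\Lambda v\ge|A|\ge(q\kappa/2)^s\epsilon^{N(\theta)}$. ∎

**Lemma 6.2.** *If a box $B$ is in stage $j$, there is a number $H\ge a^sh_1$ such that $S_j(G,B)\ge H/64$ and $S_l(G,B)\le\kappa H/256$ for all $l>j$.*

*Proof.* Put $w=\min\{1,b_j/\ell_j(B)\}$ and $H=a^jh_jw^{1/u}$. The number $h_jb_j^{1/u}$ equals $h_{j-1}$ for $j\ge2$, and $h_1$ for $j=1$. Since $w\ge b_j$, we have $H\ge a^sh_1$.

For $i<j$, the $i$th side of $B$ meets $[0,b_i]$ and has length at most $h_i\le b_i$. So $\phi(x_i/b_i)=1$ on $B$, and $g_j=h_j\omega(x_j/h_j)\phi(x_j/b_j)$ there.

The $j$th side meets $[0,b_j]$. Its intersection with $[0,2b_j]$ therefore has length at least $w\ell_j(B)\ge h_j$. Disjoint intervals of length $h_j$ cover at least half of this intersection. By (P), $g_j$ differs from any given constant by at least $h_j/8$ with probability at least $w/4$. Conditioning on the redrawn coordinate gives
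$$S_j(a^jg_j,B)\ge a^j\frac{h_j}8(w/4)^{1/u}\ge H/32.$$

For $j<i\le s$, we have $0\le g_i\le h_i/2$, and $g_i$ vanishes unless $x_k\le3b_k$ for all $j\le k\le i$. The sides after the $j$th have length one. Hence
$$\|g_i\|_{u,B}\le\frac{h_i}2\Big(3w\prod_{j<k\le i}3b_k\Big)^{1/u}\le\frac{3^s}2\,h_jw^{1/u}.\tag{6.9}$$
Thus $R=\sum_{i>j}a^ig_i$ satisfies $S_l(R,B)\le2a3^sH=\kappa H/256$ for every $l$. Since $g_i$ depends only on $x_1,\dots,x_i$, we conclude that $S_l(G,B)=S_l(R,B)$ for $l>j$, and $S_j(G,B)\ge H/32-H/256\ge H/64$. ∎

The last lemma is standard; see Wager and Walther (2015) for related bounds. We include a short proof.

**Lemma 6.3.** *Let $f\in\mathcal F$. With probability at least $1-n^{-4}$, for all boxes $A$ and each $Z\in\{1,Y_+,Y_-\}$,*
$$\Big|\frac1n\sum_iZ_i1_A(X_i)-E[Z1_A(X)]\Big|\le C\Big(\sqrt{\frac{|A|\log n}n}+\frac{\log n}n\Big).$$
*On this event, every box with $|A|\ge(\log n)^2/n$ contains observations, and their mean response is within $C\sqrt{\log n/(n|A|)}$ of $f_A$.*

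*Proof.* We have $E[Z^k1_A(X)]\le k!\,C^k|A|$ for all $k\ge1$. Bernstein's inequality bounds the deviation for a fixed box by $C(\sqrt{|A|y/n}+y/n)$, with probability at least $1-2e^{-y}$. Take $y$ to be a large multiple of $\log n$, and apply a union bound to the at most $(n+1)^{2p}$ boxes with endpoints in $n^{-1}\mathbb Z$.

Any box lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $2p/n$. Since $Z\ge0$ and $E[Z\mid X]\le C$, the inequality extends to all boxes. The last assertion follows by taking the ratio of the sums for $Y=Y_+-Y_-$ and for $Z=1$. ∎
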